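# Multilevel Sketches And Lower Bounds For Approximating Rank Correlations In Collaborative Filtering Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users of a collaborative filtering system each rank $n$ items, and at least a fraction $p$ of these items are common to both. Bachrach, Herbrich and Porat showed that short sketches of the two rankings determine Kendall's Tau on the common items, with accuracy $\epsilon$ and confidence $1-\delta$. We ask how many bits such a sketch needs, given shared fully random hashes, an unrestricted item universe, $\epsilon\le 10^{-3}$ and $\delta\le 1/4$. For $n\ge \ln(1/\delta)/(p\epsilon^2)$ the answer is $\Theta\big(\log(2/p)\ln(1/\delta)/(p\epsilon^2)\big)$. For $p\le 0.9$ we determine the answer up to an absolute constant for every list length. The same sketch also approximates Spearman's Rho and all bounded rank statistics of fixed degree.

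## 1 Introduction

A collaborative filtering (CF) system makes recommendations to Alice by consulting users whose tastes resemble hers. To decide whether Bob is such a user, it compares their rankings of the items that both have seen. Since full rankings are expensive to keep, the system may store only a *sketch* of each, computed without knowing which other user it will be compared to.

Let Alice and Bob hold sets $C_a,C_b$ of $n$ items from a finite universe, with rankings $r_a,r_b$ that have no ties. Let $I=C_a\cap C_b$. As in [3], the *proportional intersection* $|I|/n$ is promised to be at least a threshold $p$. We write $t=pn$, and assume that $t$ is an integer with $2\le t\le n$. Let $n_c$ be the number of pairs in $I$ that the two users order in the same way, and $n_d$ the number they order in opposite ways.

**Definition 1.** *Kendall's Tau [12] of the two rankings is $\tau=(n_c-n_d)/\binom{|I|}{2}$.*

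**Definition 2.** *A sketching framework of size $s$ maps each ranking to $s$ bits, and computes an estimate $\hat\tau$ from two such sketches. Both steps may use shared randomness, which does not count towards $s$. For any two rankings with $|I|\ge pn$, we require $\Pr(|\hat\tau-\tau|\le\epsilon)\ge1-\delta$. We denote by $S(n,p,\epsilon,\delta)$ the least size that is achievable for every finite universe.*

Write $L=\ln(1/\delta)$, and let $\log$ have base 2. The main theorem of Bachrach, Herbrich and Porat [3, Theorem 4] gives sketches of
$$O\left(\Big(\frac{L}{p\epsilon^2}+\frac{L^{3/2}}{p^2\epsilon}\Big)\log n\right)$$
bits. Later techniques reduce this, but when applied directly they lose either a factor logarithmic in $1/\epsilon$ or a factor polynomial in $1/p$ (see Section 4). To state our bound, let
$$\eta=\max\Big\{\epsilon,\frac1t\Big\},\qquad N=\frac{L}{p\eta^2},\qquad k=\min\{n,N\},\qquad \Phi=k\log\frac{2N}{pk}+\frac{L}{p\eta}.$$
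Throughout, $0<\epsilon\le10^{-3}$ and $0<\delta\le1/4$, and all implied constants are absolute. We prove the following.

- $S(n,p,\epsilon,\delta)=O(\Phi)$ (Theorem 1).
- $S(n,p,\epsilon,\delta)=\Theta(\Phi)$ if $p\le0.9$, and also if $L\le\eta t\log(2/\eta)$ (Theorem 2).
- In particular, for every $p$ and all $n\ge L/(p\epsilon^2)$ (Corollary 1),
$$S(n,p,\epsilon,\delta)=\Theta\left(\frac{\log(2/p)\,\ln(1/\delta)}{p\,\epsilon^2}\right).$$

In the last case our sketch samples about $N$ items and spends $O(\log(2/p))$ bits on each, on average, however small $\epsilon$ is. So few bits identify neither an item nor its rank. We arrange for both kinds of error to cancel.

## 2 Sketches for Approximating the Joint Rank Distribution

The sketch of [3] samples items by min-wise hashing, stores a long hash and an exact rank for each, and tests pairs of matching samples for concordance. We instead approximate the joint distribution of the two ranks of a common item, and compute correlations from it.

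We use two further quantities, $d=\eta pk$ and $R=N/(pk)=kL/d^2$. Roughly, $d$ is the number of sampled items that we can afford to miscount. The definitions give $1\le d\le k/2$ and $R\ge1/p$. If $\eta=1/t$ then $N=Ltn>n$. Hence $k<n$ implies $\eta=\epsilon$ and $pk=L/\epsilon^2$. Since $\log x\le x$,
$$\Phi=k\log(2R)+\frac{kL}{d}\le k\log\frac{2k}{d}+\frac{2kL}{d}.\tag{1}$$

### 2.1 Joint Ranks And Rank Correlations

All measures below are finitely supported measures on the plane, and $\mathbf e_z$ is the unit mass at $z$. For a signed measure $\mu$, let
$$\|\mu\|=\sup_{u,v}\big|\mu\big((-\infty,u)\times(-\infty,v)\big)\big|.$$
The total mass of $\mu$ is at most $\|\mu\|$ in absolute value. By inclusion and exclusion, the mass of any rectangle (a product of two intervals) is at most $4\|\mu\|$ in absolute value. For nonnegative $\mu$ we write $|\mu|$ for the total mass. For $T\subseteq I$ let $\nu_T=\sum_{x\in T}\mathbf e_{(r_a(x),r_b(x))}$.

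**Definition 3 (Rank Kernels).** *A rank kernel of degree $\kappa$ is a function $f$ of $\kappa$ points $(u_i,v_i)$, with values in $[-1,1]$, that depends only on the signs of the differences $u_i-u_j$ and $v_i-v_j$. For a nonzero nonnegative measure $\mu$, we let $f[\mu]$ be the mean of $f$ on $\kappa$ independent points drawn from $\mu/|\mu|$.*

The value $f[\mu]$ does not change if we rescale $\mu$, or relabel either coordinate in an order-preserving way. The kernel $\operatorname{sgn}(u_1-u_2)\operatorname{sgn}(v_1-v_2)$ has $f[\nu_I]=(1-1/|I|)\tau$. For the kernel $\operatorname{sgn}(u_1-u_2)\operatorname{sgn}(v_1-v_3)$, the value $3f[\nu_I]$ is $1-1/|I|^2$ times Spearman's Rho, the correlation coefficient of the two ranks within $I$.

**Lemma 1 (Approximating Measures And Correlations).** *If $\mu,\nu$ are nonzero nonnegative measures and $f$ is a rank kernel of degree $\kappa$, then $|f[\mu]-f[\nu]|\le32\kappa^3\|\mu-\nu\|/|\nu|$.*

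*Proof.* The difference
$$\frac{\mu}{|\mu|}-\frac{\nu}{|\nu|}=\frac{\mu-\nu}{|\nu|}+\frac{|\nu|-|\mu|}{|\nu|}\cdot\frac{\mu}{|\mu|}$$
has norm at most $2\|\mu-\nu\|/|\nu|$. Change the distribution of the $\kappa$ points one at a time. When the other points are fixed, the plane splits into at most $(2\kappa-1)^2$ rectangles on which $f$ is constant. Each change therefore moves the mean by at most $4\kappa^2\cdot4\cdot2\|\mu-\nu\|/|\nu|$. ∎

To bound this norm we combine Bernstein's inequality with Cairoli's argument for two-parameter martingales [6].

**Lemma 2 (Deviation Over All Quadrants).** *Let $x>0$.*

*(a) Let $z_i$ be finitely many fixed points. Let $\xi_i\in[-1,1]$ be independent, with mean zero and total variance at most $V$. With probability at least $1-32e^{-x}$, we have $\|\sum_i\xi_i\mathbf e_{z_i}\|\le\sqrt{2Vx}+x$.*

*(b) Let $T'$ be a uniformly random $m$-element subset of a nonempty set $T_0\subseteq I$, and let $\theta=m/|T_0|$. With probability at least $1-32e^{-x}$, we have $\|\nu_{T'}-\theta\nu_{T_0}\|\le2(\sqrt{2mx}+x)$.*

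*Proof.* (a) Let $X(u,v)$ be the sum of the $\xi_i$ with $z_i\in(-\infty,u)\times(-\infty,v)$. Only finitely many values of $u$ and $v$ matter. Reveal the $\xi_i$ by increasing first coordinate. Each $X(\cdot,v)$ is a martingale for this filtration, so $\max_v e^{\lambda X(u,v)/2}$ is a submartingale in $u$.

Doob's inequality states that $\mathrm E\max_jY_j^2\le4\mathrm EY_{\rm last}^2$ for a nonnegative submartingale. Apply it in $u$, and then in $v$ at $u=\infty$. For $0<\lambda<3$ this gives
$$\mathrm E\max_{u,v}e^{\lambda X(u,v)}\le16\,\mathrm Ee^{\lambda\sum_i\xi_i}\le16\exp\frac{\lambda^2V}{2(1-\lambda/3)},$$
where the last step is Bernstein's bound on the moment generating function. Markov's inequality with the optimal $\lambda$ [5, Sections 2.4 and 2.8] gives $\Pr(\max X>\sqrt{2Vx}+x/3)\le16e^{-x}$. The same holds for $-X$.

(b) Give the elements of $T_0$ independent uniform labels in $[0,1]$. Take $T'$ to be the $m$ elements with the smallest labels, and $T''$ those with labels below $\theta$. One of these sets contains the other, so
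$$\|\nu_{T'}-\nu_{T''}\|=\big||T''|-m\big|\le\|\nu_{T''}-\theta\nu_{T_0}\|.$$
Apply (a) to the last measure with $V=m$, and use the triangle inequality. ∎

### 2.2 Signed Item Sketches

In this subsection and the next we assume that $\epsilon t\ge1$, so that $\eta=\epsilon$ and $d=\epsilon pk$. Let $K$ be the power of two in $[8k,16k)$, and set
$$w=\max\Big\{d,\frac{d^2}{16L}\Big\},\qquad H=\Big\lceil\frac{K^2}{w}\,e^{1+L/w}\Big\rceil.$$
Here $w$ is the number of hash collisions that we will tolerate. Since $d^2/L=k/R\le pk$, we have $w\le pk/16$. Moreover,
$$\text{either}\quad w=d\quad\text{or}\quad2\sqrt{wL}+L\le d.\tag{2}$$

The shared randomness makes three independent choices for each item $x$ of the universe. It *samples* $x$ with probability $k/n$, gives it a uniform *cell* $h(x)\in\{1,\dots,H\}$, and gives it a uniform sign $\sigma(x)\in\{\pm1\}$.

**Definition 4 (Signed Item Sketches).** *A user keeps a sampled item of her list if none of her other sampled items has the same cell. Her signed item sketch lists the cells of the kept items in increasing order, each with the sign of its item. The local rank of a kept item is the number of her kept items that she prefers to it.*

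Consider a cell $c$ that appears in both sketches. Let $z_c$ be the pair formed by the local ranks of Alice's item and Bob's item in $c$, and let $\sigma_c$ be the product of their signs. Call $c$ *true* if the two items are equal, and *false* otherwise. Let $T\subseteq I$ be the set of items in true cells, and put
$$\mu=\sum_c\sigma_c\mathbf e_{z_c},\qquad\nu^*=\sum_{c\text{ true}}\mathbf e_{z_c}.$$
The measure $\nu^*$ is an order-preserving relabeling of $\nu_T$.

**Lemma 3 (Sampling And Collisions).** *With probability $1-O(\delta)$, all of the following hold. At most $K$ items of $C_a\cup C_b$ are sampled, $|\nu^*|\ge pk/4$, and $\|\mu-\nu^*\|\le d$. Every rank kernel $f$, of any degree $\kappa$, satisfies $|f[\nu^*]-f[\nu_I]|=O(\kappa^3\epsilon)$.*

*Proof.* We use the Chernoff bound $\Pr(X\ge x)\le(e\,\mathrm EX/x)^x$, valid for binomial $X$ and real $x\ge\mathrm EX$.

*Sampling.* Let $T_0$ be the set of sampled items of $I$, and let $V=k|I|/n\ge pk$. We claim that, with probability $1-O(\delta)$, at most $K$ items of $C_a\cup C_b$ are sampled and
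$$\|\nu_{T_0}-\tfrac kn\nu_I\|\le2\epsilon V.\tag{3}$$
This is certain if $k=n$. Otherwise $pk=L/\epsilon^2$. The sample size then has mean at most $2k$, and exceeds $K$ with probability at most $(e/4)^{8k}\le\delta$. Inequality (3) follows from Lemma 2(a) with $x=L\le\epsilon^2V$. Fix a sample with both properties. By (3), $|T_0|\ge pk/2$.

*Collisions.* Reveal the cells of the sampled items of $C_a\cup C_b$ one by one. Let $Z$ count the items that land in an occupied cell. Then $Z$ is dominated by a binomial variable with parameters $K$ and $K/H$, so
$$\Pr(Z\ge w)\le\Big(\frac{eK^2}{Hw}\Big)^w\le\delta.$$
The set $T$ consists of those items of $T_0$ that share their cell with no other sampled item of $C_a\cup C_b$. When $Z<w$, there are fewer than $w$ false cells and $|T_0\setminus T|\le2w$. In particular $|T|\ge pk/2-pk/8\ge pk/4$.

*Lost items.* The distribution of $h$ is invariant under permutations of $T_0$. Thus, conditioned only on its size $m$, the set $T_0\setminus T$ is a uniformly random subset of $T_0$. For each $m\le2w$, with $\theta=m/|T_0|$, we have
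$$\|\nu_T-(1-\theta)\nu_{T_0}\|=\|\nu_{T_0\setminus T}-\theta\nu_{T_0}\|\le2d\tag{4}$$
except with conditional probability $32\delta$. If $w=d$, this holds because the norm is at most $m$. Otherwise it follows from Lemma 2(b) and (2).

*False cells.* Fix $h$ with $Z<w$. True cells have $\sigma_c=1$. Different false cells involve disjoint pairs of items, so their signs $\sigma_c$ are independent and uniform. If $w=d$ then $\|\mu-\nu^*\|\le d$ trivially. Otherwise Lemma 2(a) and (2) give this bound except with probability $32\delta$.

Finally, $f[\nu^*]=f[\nu_T]$ and $2d/|T|\le8\epsilon$. Applying Lemma 1 to (3) and to (4) gives the last claim. ∎

### 2.3 From Item Sketches To Multilevel Rank Sketches

It remains to convey the local ranks. Rounding each of them to within $d$ would cost about $\log(1/(p\epsilon))$ bits per item. We instead store a random number of leading bits and reweight the contributions of the later bits, in the manner of multilevel Monte Carlo with random truncation [9, 17].

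Write local ranks as strings of $\log K$ bits, and let $\Delta_j=K2^{-j}$. Let $J$ be the least integer with $\Delta_J\le d$. Then $1\le J\le\log K$ and $\Delta_J>d/2$. Put
$$j_0=\min\{J,\lceil2\log R\rceil\},\qquad q_j=(3/4)^{j-j_0}.$$
The shared randomness gives every cell $c$ an independent *depth* $D_c\in\{j_0,\dots,J\}$, with $\Pr(D_c\ge j)=q_j$ for $j_0\le j\le J$.

**Definition 5 (Multilevel Rank Sketches).** *The multilevel rank sketch consists of the signed item sketch together with, for each listed cell $c$, the $D_c$ most significant bits of the local rank of its item.*

For integers $0\le u,v\le K$ let $Q=[0,u)\times[0,v)$. Obtain $Q_j$ from $Q$ by rounding $u$ and $v$ down to multiples of $\Delta_j$. Then $Q_{j-1}\subseteq Q_j\subseteq Q$, and the first $j$ bits of the two coordinates of $z_c$ decide whether $z_c\in Q_j$. The two sketches therefore determine
$$\hat\mu(Q)=\sum_c\sigma_c\left(\mathbf 1[z_c\in Q_{j_0}]+\sum_{j=j_0+1}^{D_c}\frac{\mathbf 1[z_c\in Q_j\setminus Q_{j-1}]}{q_j}\right),$$
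where $c$ runs over the cells that appear in both.

**Lemma 4 (Truncated Ranks).** *Fix the sample, cells and signs, with at most $K$ sampled items per user. With probability $1-O(\delta)$ over the depths, $\max_Q|\hat\mu(Q)-\mu(Q)|=O(d)$.*

*Proof.* The points $z_c$ have distinct first coordinates and distinct second coordinates. The set $Q_j\setminus Q_{j-1}$ lies in two strips of width $\Delta_j$, so it contains at most $2\Delta_j$ of these points. Likewise $Q\setminus Q_J$ contains at most $2\Delta_J\le2d$ of them. It therefore suffices to bound
$$\hat\mu(Q)-\mu(Q_J)=\sum_{j=j_0+1}^{J}\frac1{q_j}\sum_{c:\,z_c\in Q_j\setminus Q_{j-1}}\sigma_c\big(\mathbf 1[D_c\ge j]-q_j\big).$$
This is zero if $j_0=J$. Assume that $j_0<J$, so that $2^{j_0/2}\ge R$.

Let $L_j=L+2j\le3jL$. The inner sum at level $j$ has independent terms in $[-1,1]$, with mean zero and total variance at most $2\Delta_jq_j$. By Lemma 2(a), except with probability $32e^{-L_j}$, the contribution of level $j$ is at most
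$$E_j=2\sqrt{\Delta_jL_j/q_j}+L_j/q_j$$
in absolute value. As $Q$ varies there are at most $(2^j+1)^2\le4^{j+1}$ sets $Q_j\setminus Q_{j-1}$. The probability that any of these bounds fails is thus at most $\sum_j32\cdot4^{j+1}e^{-2j}\delta=O(\delta)$.

Let $a_j=\Delta_jL_j/(q_jd^2)$. Since $4/3<\sqrt2$ and $R=kL/d^2$,
$$a_j\le\frac{16k2^{-j}\cdot3jL\cdot2^{(j-j_0)/2}}{d^2}=48j2^{-j/2}\cdot R\,2^{-j_0/2}\le48j2^{-j/2}.$$
Since $\Delta_j>d/2$, we have $E_j\le2d(\sqrt{a_j}+a_j)$. Hence $\sum_jE_j=O(d)$. ∎

### 2.4 Decoding And Sketch Size

**Theorem 1 (Rank Correlation Sketch Size).** *Let $\epsilon\le10^{-3}$ and $\delta\le1/4$. There is a sketch of $O(\Phi)$ bits, using shared fully random hashes, with the following property. For any two rankings with $|I|\ge pn$, with probability at least $1-\delta$, the two sketches yield simultaneously:*

- *Kendall's Tau and Spearman's Rho on $I$, each within $\epsilon$;*
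- *$f[\nu_I]$ within $\kappa^3\epsilon$, for every $\kappa$ and every rank kernel $f$ of degree $\kappa$.*

*In particular, $S(n,p,\epsilon,\delta)=O(\Phi)$.*

*Proof.* First suppose that $\epsilon t\ge1$ and that $\epsilon$ is below a small absolute constant $\epsilon_0$. Use the multilevel rank sketch.

*Decoding.* Find a nonnegative measure $\pi$ on $\{0,\dots,K-1\}^2$ that minimizes $\max_Q|\pi(Q)-\hat\mu(Q)|$. This is a linear program of size polynomial in $K$. By Lemmas 3 and 4, with probability $1-O(\delta)$ the measure $\nu^*$ achieves the value $O(d)$. Then
$$\|\pi-\nu^*\|=O(d)=O(\epsilon|\nu^*|),$$
so $\pi\ne0$ if $\epsilon_0$ is small enough. Lemmas 1 and 3 give $|f[\pi]-f[\nu_I]|=O(\kappa^3\epsilon)$ for all rank kernels at once. Since $1/|I|\le\epsilon$, the two kernels that follow Definition 3 give Tau and Rho within $O(\epsilon)$.

*Size.* A set of at most $K$ cells out of $H\ge K$, with signs, can be written in $O(K\log(2H/K))$ bits. We have $K/w\le256R$ and $L/w\le L/d$, so this is $O(k\log(2R)+kL/d)=O(\Phi)$.

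The depths are shared, so the rank prefixes need no delimiters. Each depth satisfies
$$\mathrm Ee^{(D_c-j_0)/5}\le\sum_{i\ge0}\big(\tfrac34e^{1/5}\big)^i<e^3.$$
By independence and Markov's inequality, the prefixes of a user take at most $Kj_0+15K+5L=O(\Phi)$ bits, except with probability $\delta$. A user who exceeds this budget, or has more than $K$ sampled items, stores a fixed string. The size is then always $O(\Phi)$, and the failure probability remains $O(\delta)$.

*General parameters.* Let $C$ be a sufficiently large absolute constant. If $\epsilon t\ge C$, run the construction with $\epsilon/C$ and $\delta/C$. This gives the stated guarantees. It multiplies $N$ and $L/(p\eta)$, and hence $\Phi$, by bounded factors.

If $\epsilon t<C$, hash all items into a range of size $\lceil2n^2/\delta\rceil$, and let each user list her hash values in ranking order. With probability at least $1-\delta$ the hash is injective on $C_a\cup C_b$, and all the statistics can be computed exactly. This takes $O(n\log n+nL)$ bits. Here $d\le\eta t\le C$ and $N=Ltn/(\eta t)^2\ge n/C^2$. Thus $k=\Omega(n)$ and $R\ge\max\{1,n/C^4\}$, and (1) gives $\Phi=\Omega(n\log n+nL)$. ∎

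Ties can be handled at a constant factor in size, if a pair tied by either user counts as neither concordant nor discordant. Each user stores two sketches, breaking ties by increasing and by decreasing item identifier. Kendall's Tau is the average of the four resulting tie-free values.

## 3 Lower Bounds on Sketch Size

The bounds in this section hold even if only Alice's ranking is sketched and Bob's is known in full. We may assume that the failure probability is at most $e^{-cL}$, for any fixed $c$, at the cost of a constant factor in size. Indeed, for odd $r$, the median of $r$ independent estimates fails with probability at most $(4\delta(1-\delta))^{r/2}$, which is at most $\delta^{r/10}$ when $\delta\le1/4$.

### 3.1 Separating Inputs By Random Queries

We use a packing argument of the kind that Alon and Klartag [1] use for inner products.

**Lemma 5 (Packing).** *Let $\mathcal X$ be finite. Suppose that for all $x\in\mathcal X$ and all $y$, the number $F(x,y)$ can be estimated within $\alpha$, with failure probability at most $\beta$, from $y$, shared randomness and an $s$-bit sketch of $x$. Fix a distribution on $y$, and call $x,x'$ close if*
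$$\Pr_y\big(|F(x,y)-F(x',y)|>2\alpha\big)\le4\beta.$$
*If each $x$ is close to at most $B$ elements of $\mathcal X$, then $s\ge\log(|\mathcal X|/B)-1$.*

*Proof.* Fix the randomness so that the failure probability over uniform $x$ and random $y$ is at most $\beta$. At least half of the inputs $x$ then fail with probability at most $2\beta$ over $y$. Two such inputs with the same sketch receive the same estimates, so they are close. Hence $|\mathcal X|/2\le2^sB$. ∎

We also need a simple form of Montgomery-Smith's lower bound on the tails of random sign sums [15].

**Lemma 6 (Large Deviations Of Sign Sums).** *Let $z\in\mathbb R^m$, let $1\le\ell\le m$ be an integer, and let $y$ be uniform in $\{\pm1\}^m$. Then $\sum_iy_iz_i\ge\|z\|_1\sqrt{\ell/(8m)}$ with probability at least $11^{-\ell}$.*

*Proof.* Split the coordinates into $\ell$ blocks of size at most $2m/\ell$. The sum $X$ over a block $A$ is symmetric, with $\mathrm EX^2=\|z_A\|_2^2$ and $\mathrm EX^4\le3\|z_A\|_2^4$. By the Paley–Zygmund inequality,
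$$\Pr\big(X\ge\|z_A\|_2/2\big)\ge\tfrac12\cdot\big(\tfrac34\big)^2\cdot\tfrac13>\tfrac1{11}.$$
The blocks are independent, and $\|z_A\|_2\ge\|z_A\|_1\sqrt{\ell/(2m)}$. ∎

### 3.2 Partially Overlapping Lists

For $x,y\in\{1,\dots,M\}^m$, let $\operatorname{ag}(x,y)$ be the number of coordinates in which they agree.

**Lemma 7 (From Kendall's Tau To Agreements).** *Let $g,m,M$ be positive integers with $gm\le n-t$, and let $t'=t/g$. One can map $x$ to a ranking for Alice, and $y$ to a ranking for Bob, so that $|I|\ge t$ and any estimate of $\tau$ within $\epsilon$ yields $\min\{\operatorname{ag}(x,y),t'\}$ within $2\epsilon t'$.*

*Proof.* Both users hold the same $t$ *anchor* items, in the same order. Alice ranks the anchors first. She follows them with the items $(i,x_i,c)$, for $1\le i\le m$ and $1\le c\le g$, in lexicographic order. Bob ranks the items $(i,y_i,c)$ first, in reverse lexicographic order, and follows them with the anchors. Each list is padded to length $n$ with items that the other user never holds.

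There are $t+j$ common items, where $j=g\operatorname{ag}(x,y)$. Only pairs of anchors are concordant, so
$$\tau=\psi(j)=\frac{2t(t-1)}{(t+j)(t+j-1)}-1.$$
The function $\psi$ is decreasing, and for $0\le j\le t-1$,
$$\psi(j)-\psi(j+1)=\frac{4t(t-1)}{(t+j-1)(t+j)(t+j+1)}\ge\frac1{2t}.$$
Clamp the estimate of $\tau$ to $[\psi(t),1]$, and invert the piecewise linear interpolation of $\psi$. This gives $\min\{j,t\}$ within $2\epsilon t$. Divide by $g$. ∎

**Lemma 8 (Partial Overlap).** *If $p\le0.9$, then $S(n,p,\epsilon,\delta)=\Omega(\Phi)$.*

*Proof.* Take $g=\lceil n/k\rceil$, $m=\lfloor(n-t)/g\rfloor$ and $t'=t/g$. Then
$$pk/2\le t'\le pk,\qquad k/21\le m\le k,\qquad 2\le t'\le10m.$$
To see this, note that $(n-t)/g\ge\max\{k/20,\,t'/9\}$. If $g=1$ the floor has no effect. If $g>1$ then $pk=L/\epsilon^2\ge10^6$, and the constants absorb the floor.

By Lemma 7 we may apply Lemma 5 to $F(x,y)=\min\{\operatorname{ag}(x,y),t'\}$, with $y$ uniform and $\alpha=2\epsilon t'\le2d$. We will choose $M\ge256$ with the following two properties.

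1. If $x,x'$ differ in $m'>m/2$ coordinates, then $F(x,y)-F(x',y)>2\alpha$ with probability at least $e^{-O(L)}$.
2. $m\log M=\Omega(\Phi)$.

Once the failure probability has been reduced, the first property shows that close inputs differ in at most $m/2$ coordinates. Thus $B\le2^mM^{m/2}$, and the size is at least $\frac m2\log M-m-1\ge\frac m4\log M$. The second property then proves the lemma.

*Case 1: $d\le10^6L$.* Let $G=\lfloor4\epsilon t'\rfloor+1$. Then $2\alpha<G\le5d$, $G\le t'$ and $G\le\lfloor m/2\rfloor+1\le m'$. Choose
$$M=\big\lceil256\,(m/G)\,e^{L/G}\big\rceil.$$
Consider the event that $y$ agrees with $x$ in exactly $G$ of the differing coordinates, and agrees with neither word anywhere else. On this event $F(x,y)-F(x',y)=G$. Its probability is at least
$$\binom{m'}{G}M^{-G}\Big(1-\frac2M\Big)^m\ge\Big(\frac{m}{2GM}\Big)^Ge^{-4m/M}\ge1024^{-G}e^{-L-G/64}\ge e^{-L-7G}.$$
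This is $e^{-O(L)}$. Also $\log M\ge\log(2k/d)+L/(5d)$, so the second property follows from (1).

*Case 2: $d>10^6L$.* Choose $M=\lceil256R\rceil$. Since $kL/d\le k$, the second property holds. Put $\lambda=m/M$ and $\ell=\lceil2\cdot10^6L\rceil$. From $R=kL/d^2\ge1/p$ we get
$$2\ell\le\frac{d^2}{6000L}\le\lambda\le\frac{pk}{256}\le\frac{t'}8.$$

Let $W$ count the coordinates with $x_i\ne x_i'$ and $y_i\in\{x_i,x_i'\}$. Let $W'$ count those with $x_i=x_i'=y_i$. Then $W$ is binomial with mean at least $\lambda\ge16$, and $\mathrm E(W+W')\le2\lambda$. Chebyshev's inequality gives $\Pr(W<\lambda/2)\le1/4$, and Markov's inequality gives $\Pr(W+W'>8\lambda)\le1/4$.

Condition on the two sets of coordinates that are counted, and suppose that neither of these events occurs. Both agreement counts are then at most $t'$, so $F(x,y)-F(x',y)$ is a sum of $W\ge\ell$ independent uniform signs. By Lemma 6, with probability at least $11^{-\ell}$ this sum is at least
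$$\sqrt{W\ell/8}\ge\sqrt{\lambda\ell}/4>4d\ge2\alpha.$$
The first property therefore holds, with probability at least $\frac12 11^{-\ell}=e^{-O(L)}$. ∎

### 3.3 Nearly Equal Item Sets

When $p$ is close to 1, the item sets leave little room to encode an input. We encode it in the order instead.

**Lemma 9 (Large Overlap).** *If $p>0.9$, then $S(n,p,\epsilon,\delta)=\Omega\big(k\log(2\min\{N/k,1/\eta\})\big)$.*

*Proof.* Let $m=\lfloor k\rfloor$. If $m<1000$ then $k=n$ and $1/\eta\le n$, so the claimed bound is a constant. At least one bit is needed, since Alice's ranking may equal Bob's or its reverse. Assume then that $m\ge1000$, and let
$$\gamma=\max\big\{1/m,\ \epsilon,\ 10^{-3}\sqrt{k/N}\big\}\le10^{-3}.$$

Both users hold the same $n$ items. Form $m$ groups of $g=\lfloor n/m\rfloor\ge n/(2m)$ items. In every ranking, each group is consecutive and has a fixed internal order, and the leftover items come last in a fixed order.

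Given a permutation $x$ of $\{1,\dots,m\}$, Alice puts group $i$ in position $x_i$. Given $y\in\{\pm1\}^m$, Bob forms a positive and a negative block of groups, each in index order. He considers the ranking with the positive block first, and the ranking with the negative block first. The two values of $n_c-n_d$ differ by
$$2g^2\sum_{y_i=1,\ y_j=-1}\operatorname{sgn}(x_j-x_i)=2g^2\sum_{y_i=1}(m+1-2x_i)=g^2\sum_iy_i(m+1-2x_i).$$
The first equality is the Mann–Whitney rank-sum identity: the terms with $y_i=y_j=1$ cancel, so $j$ may range over all groups. Two estimates of Kendall's Tau thus give $F(x,y)=\sum_iy_ix_i$ within $\epsilon n^2/(2g^2)\le2\epsilon m^2$.

Apply Lemma 5 with $\alpha=2\epsilon m^2$ and $y$ uniform. Let $\ell=\min\{m,\lceil2\cdot10^6L\rceil\}$, and reduce the failure probability so that $4\beta<11^{-\ell}$. Since $\epsilon^2m/L\le k/(pN)\le2k/N$, we have $\epsilon\sqrt{m/\ell}\le\gamma$. By Lemma 6, close permutations satisfy
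$$\|x-x'\|_1\le4\epsilon m^2\sqrt{8m/\ell}\le12\gamma m^2.$$
Counting the integer vectors of at most this norm gives
$$B\le2^m\binom{m+\lfloor12\gamma m^2\rfloor}{m}\le(26e\gamma m)^m.$$
As $m!\ge(m/e)^m$, the size is at least $m\log\frac1{200\gamma}-1=\Omega(k\log(1/\gamma))$.

If $k=N$, the claim is just $\Omega(k)$, and it follows. Otherwise $m=n$, so $\gamma\le\max\{\eta,\sqrt{k/N}\}$. Together with $\gamma\le10^{-3}$, this again gives the claim. ∎

**Theorem 2 (Optimal Sketch Size).** *Let $\epsilon\le10^{-3}$ and $\delta\le1/4$, and let $t=pn$ be an integer with $2\le t\le n$. If $p\le0.9$ or $L\le\eta t\log(2/\eta)$, then*
$$S(n,p,\epsilon,\delta)=\Theta\left(k\log\frac{2N}{pk}+\frac{L}{p\eta}\right).$$

*Proof.* Theorem 1 gives the upper bound, and Lemma 8 gives the lower bound for $p\le0.9$. Let $p>0.9$, and note that $N/n=L/(\eta^2t)$.

If $L\le\eta t$, then $N/k\le1/\eta$ and $L/(p\eta)\le k$. Hence $\Phi=O(k\log(2N/k))$, which matches Lemma 9.

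If $\eta t<L\le\eta t\log(2/\eta)$, then $k=n$, $d=\eta t$ and $N/k>1/\eta$. Now (1) gives $\Phi=O(n\log(2/\eta))$, which again matches Lemma 9. ∎

**Corollary 1 (Long Lists).** *Let $\epsilon\le10^{-3}$, $\delta\le1/4$ and $n\ge\ln(1/\delta)/(p\epsilon^2)$. Then*
$$S(n,p,\epsilon,\delta)=\Theta\left(\frac{\log(2/p)\,\ln(1/\delta)}{p\,\epsilon^2}\right).$$

*Proof.* Here $\epsilon t\ge L/\epsilon$, so $\eta=\epsilon$, $k=N$ and $L\le\eta t$. Theorem 2 applies, and $\Phi=N\log(2/p)+\epsilon N$. ∎

Some restriction in Theorem 2 is necessary. When $p=1$ the item sets are equal, and $\lceil\log n!\rceil$ bits suffice for every $\delta$, whereas $\Phi$ is unbounded as $\delta\to0$.

## 4 Related Work

The problem is due to Bachrach, Herbrich and Porat [3]. Bachrach and Herbrich [2] extended the method to a family of rank correlations and tested it empirically. Santos et al. [18] use coordinated samples to estimate correlations across database joins. Li and König [14] and Bachrach and Porat [4] shortened min-wise hashes to a few bits each.

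These tools give two natural improvements of [3] for long lists.

- A coordinated sample with short fingerprints and rounded ranks takes $O(N\log(1/(p\epsilon)))$ bits.
- A ranking can be viewed as a set of ordered pairs, which reduces the overlap to about $p^2$. Applying [14] to these sets takes $O(N\log(2/p)/p)$ bits. The general sketches of [1, 13], applied to the vectors of pairwise comparisons, take $O(N/p^3)$ bits.

The upper bound in Corollary 1 was thus within reach of known methods when $p$ is constant or $p\le\epsilon^{\Omega(1)}$. In between, Theorem 1 is smaller than all of these bounds. For example, at $p=1/\log(1/\epsilon)$ it replaces $N\log(1/\epsilon)$ by $N\log\log(1/\epsilon)$. We are not aware of earlier matching lower bounds for Kendall's Tau in terms of the overlap or the list length.

The closest lower bounds concern other statistics. Pagh, Stöckel and Woodruff [16] bound the size of summaries for set intersection. Alon and Klartag [1] determine the size of inner product sketches, and their dependence on the dimension parallels our dependence on $n$. Jayram and Woodruff [11] prove sketching lower bounds that grow with $\ln(1/\delta)$. Storing a set of hash values, and the cost of $n\log(1/\delta)$ bits that appears here when $d=1$, go back to approximate membership testing [7]. Lossy compression of a single permutation is studied in [19].

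Our construction borrows the cancellation of collisions by random signs from CountSketch [8], and the reweighted telescoping sum from [9, 17]. The control of pattern frequencies by the masses of rectangles, as in Lemma 1, is familiar from permutation limits [10].

## 5 Conclusion

For $\epsilon\le10^{-3}$ and $\delta\le1/4$, we have determined the size of a sketch for Kendall's Tau up to a constant factor, except when both $p>0.9$ and $\ln(1/\delta)>\eta pn\log(2/\eta)$. In that range the upper bound still holds, but it is not always tight, and we leave the optimal size open. Our analysis assumes fully random hashes, which is more than the min-wise independence used in [3]. It would be useful to obtain the same size with an explicit hash family, and to replace the linear program by a decoder that runs in nearly linear time.
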